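# A Note on the Optimal Budget of Adaptive Online Learning With Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*— The regret bounds of Follow the Bregman Divergence Leader (FTBDL) extend to kernels, but the resulting algorithms may store every instance they see. This paper shows that the bounds survive with far less storage, and determines how much is needed. A randomized FTBDL that holds at most $m$ instances keeps the adaptive regret bound and its leading constant, up to an additive term of order $\Delta/\sqrt m$. Here $\Delta$ is the total distance from the instances to the best subspace of dimension $m/12$. The algorithm knows neither the horizon nor the spectrum, and a matching lower bound holds for every kernel. The number of support vectors required for a given regret is thereby determined, up to universal constant factors, by the Kolmogorov widths of the feature set. A second construction covers full-matrix regularizers, and attains the optimal budget for expconcave losses when the widths decay polynomially.**

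***Index Terms*— Adaptive online learning, budget, Follow the Bregman Divergence Leader (FTBDL), kernel methods, Kolmogorov width.**

## I. Introduction

Online learning is attractive for long data streams because an instance can be used once and then discarded. With kernels this advantage is easily lost, since the predictor is itself a combination of past instances.

At round $t$, the learner picks a weight $w_t$ from a closed convex subset $\mathcal F$ of a Hilbert space $\mathcal H$. It then pays a convex loss $\ell_t(w_t)$ and observes $g_t\in\partial\ell_t(w_t)$. Its regret against a competitor $\mathring w\in\mathcal F$ is $\mathrm{Regret}_T=\sum_{t=1}^T(\ell_t(w_t)-\ell_t(\mathring w))$.

He *et al.* [1] placed adaptive subgradient methods [2], [3] and the online Newton step (ONS) [4] in one framework, FTBDL, and proved general regret bounds for it. On a ball of radius $U$, their bounds give

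$$\mathrm{Regret}_T\le\sqrt2\,U\Big(\sum_{t=1}^T\|g_t\|^2\Big)^{1/2}+O(1)\tag{1}$$

for a scalar regularizer [1, Prop. 13], and trace or log-determinant bounds for matrix regularizers. They also kernelized these algorithms. The support set can then reach size $T$, which they identify as a bottleneck [1, Sec. V-C].

Two families of methods limit the support set to a budget of $m$ instances. The first discards or subsamples instances [5]–[8]. Subsampling adds $O(T/\sqrt m)$ to the regret. This is unavoidable for orthonormal instances, but it draws no benefit from a smooth kernel.

The second family projects each instance onto the span of a dictionary [9]–[13]. Suppose that the eigenvalues of the Gram matrix are $O(Ti^{-p})$ with $p>1$. For the square loss, Jézéquel *et al.* [12] obtain an additive term $\widetilde O(Tm^{(1-p)/2})$. They reach $\widetilde O(Tm^{-p/2})$ when all the instances are available in advance. To our knowledge, the latter rate has not been obtained online for general kernels, and the best tradeoff for an arbitrary given kernel has not been determined.

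This paper strengthens the bounds of [1] so that they hold under a budget, at the smallest possible price. Let $d_k$ be the $k$th Kolmogorov width of the set of feature vectors. The results are as follows.

1. For Lipschitz convex losses, (1) holds in expectation with at most $m$ stored instances and an additive term $O(UTd_{\lfloor m/12\rfloor}/\sqrt m)$. The actual bound is finer, as it depends only on the observed instances.
2. For every kernel, every algorithm with budget $m$ can be forced to have regret $\Omega(UTd_{100m}/\sqrt m)$. Hence, for any target regret $\rho$ above a constant multiple of the unbudgeted minimax regret, the optimal budget is
$$\Theta\big(\min\{k\ge1:\ UTd_k\le\rho\sqrt k\}\big),$$
with universal constants.
3. Full-matrix members of FTBDL can be budgeted as well. Under polynomial decay, ONS keeps its regret $O(T^{1/(p+1)})$ with $O(T^{2/(p+1)})$ instances. This budget is optimal over expconcave losses.

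The main tool is a random walk that compresses a running sum of gradients without bias. Walks that drive weights to the boundary of a region are familiar from balanced sampling [14] and discrepancy theory [15]. Related compression problems arise in kernel quadrature and thinning [16], [17]. Treating a low-dimensional part exactly and sampling the remainder is a known device in approximation theory [18]. The walk given here achieves this in one pass and with fixed storage, without ever identifying the low-dimensional part.

Section II recalls FTBDL and defines the budget model. Section III gives the budgeted algorithm and its regret bound, and Section IV proves optimality. Section V treats second-order algorithms, and Section VI concludes. The longer proofs are collected in the Appendix.

*Notation:* $\|\cdot\|$ is the norm of $\mathcal H$, $[N]=\{1,\dots,N\}$, and $g_{1:t}=\sum_{\tau\le t}g_\tau$. For a subspace $L$, $P_L$ is the orthogonal projection onto $L$ and $\mathrm{dist}(x,L)=\|x-P_Lx\|$. The operator $w\mapsto\langle x,w\rangle y$ is written $yx^\top$, and $\|w\|_A^2=\langle w,Aw\rangle$.

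## II. Review

### A. Follow the Bregman Divergence Leader

Let $B_R$ be the Bregman divergence of $R$. Given regularizers $R_\tau$ and centers $v_\tau$, FTBDL plays

$$w_{t+1}=\arg\min_{w\in\mathcal F}\ \sum_{\tau=1}^tB_{R_\tau}(w,v_\tau)+\eta\langle g_{1:t},w\rangle .\tag{2}$$

Two forms of its regret bound will be used.

*1) Fixed center:* Let $R\ge0$ be continuous and 1-strongly convex on $\mathcal F$, and let $0<\sigma_1\le\dots\le\sigma_n$. For arbitrary vectors $h_1,\dots,h_n$, put $y_i=\arg\min_{w\in\mathcal F}\{\sigma_iR(w)+\eta\langle h_{1:i-1},w\rangle\}$. Then

$$\sum_{i=1}^n\langle h_i,y_i-\mathring w\rangle\le\frac{\sigma_n}{\eta}R(\mathring w)+\frac\eta2\sum_{i=1}^n\frac{\|h_i\|^2}{\sigma_i}.\tag{3}$$

This is the scalar form of [1, Prop. 4]. A short derivation is included in Appendix B.

*2) Proximal centers:* Let $v_t=w_t$ and $R_t=\frac12\|\cdot\|_{Q_t}^2$, with $Q_1\succ0$ and $Q_t\succeq0$. Then [1, Prop. 3], [19, Th. 2] give

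$$\sum_{t=1}^T\langle g_t,w_t-\mathring w\rangle\le\frac1{2\eta}\sum_{t=1}^T\|\mathring w-w_t\|_{Q_t}^2+\frac\eta2\sum_{t=1}^T\|g_t\|_{Q_{1:t}^{-1}}^2.\tag{4}$$

### B. Kernels, Budgets, and Widths

We identify each instance with its feature vector. A kernel and its domain are thus described by a set $\mathcal X\subset\mathcal H$, and we assume $0<\kappa:=\sup_{x\in\mathcal X}\|x\|<\infty$.

In the *kernel setting*, $\mathcal F=\{w:\|w\|\le U\}$ and $\ell_t(w)=\varphi_t(\langle w,x_t\rangle)$ with $x_t\in\mathcal X$. Each $\varphi_t:\mathbb R\to\mathbb R$ is convex, and its subgradients on $[-U\kappa,U\kappa]$ lie in $[-1,1]$. Hence $g_t=\dot g_tx_t$ with $|\dot g_t|\le1$. The sequence $(x_t,\varphi_t)$ is arbitrary but fixed before play.

An algorithm has *budget* $m$ if every $w_t$ is chosen before $x_t$ is seen and is a linear combination of at most $m$ earlier instances.

Let $K$ be the Gram matrix of $x_1,\dots,x_T$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The Kolmogorov width and its empirical counterpart are

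$$d_k=\inf_{\dim L\le k}\ \sup_{x\in\mathcal X}\mathrm{dist}(x,L),\qquad\Delta_k=\inf_{\dim L\le k}\ \sum_{t=1}^T\mathrm{dist}(x_t,L).$$

The least value of $\sum_t\mathrm{dist}(x_t,L)^2$ over these subspaces is $\sum_{i>k}\lambda_i$. By the Cauchy–Schwarz inequality,

$$\Delta_k\le\Big(T\sum_{i>k}\lambda_i\Big)^{1/2}\le Td_k.\tag{5}$$

## III. Budgeted Adaptive Online Learning Framework

The gradients enter the linear term of (2) only through their sum. We first build a sparse unbiased substitute for this sum, and then use it in FTBDL.

### A. Compression of the Gradient Sum

A *bin* has $N$ slots, each of which can hold a positive multiple of a past gradient. Consider a full bin with vectors $z_1,\dots,z_N$ and Gram matrix $\Gamma$. Let $\varepsilon$ be a fresh uniform sign, and define a random vector $\nu\in\mathbb R^N$ as follows.

1. If $\Gamma$ is singular, take $b$ with $\Gamma b=0$ and $\|b\|_\infty=1$, and set $\nu=\varepsilon b$.
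2. Otherwise, write $\Gamma^{-1}=\sum_{l=1}^Nb_lb_l^\top$ and let $\beta=\sum_l\|b_l\|_\infty^2$. Independently of $\varepsilon$, draw $l$ with probability $\|b_l\|_\infty^2/\beta$, and set $\nu=\varepsilon b_l/\|b_l\|_\infty$. Then
$$\mathbb E[\nu\nu^\top]=\Gamma^{-1}/\beta.\tag{6}$$

A *move* replaces every $z_i$ by $(1+\nu_i)z_i$ and frees the slots with $\nu_i=-1$. Since $\nu$ is symmetric and $\|\nu\|_\infty=1$, a slot is freed with probability at least $1/2$.

The move changes the sum of the bin by the zero-mean vector $\xi=\sum_i\nu_iz_i$. We call $s=\mathbb E\|\xi\|^2$ the *cost* of the bin. It is $0$ in the first case and $N/\beta$ in the second, and it is known before the move is made.

**Algorithm 1** Unbiased Compression

```
Input: N ≥ 1.
Initialize: three empty bins of N slots; clocks q_1 = q_2 = q_3 = 0.
for t = 1, 2, ... do
    Put g_t into the first free slot;
    while all three bins are full do
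        Compute the costs s_1, s_2, s_3 and pick j minimizing q_j + s_j;
        Set q_j = q_j + s_j and make one move in bin j;
    end while
    Output θ_t, the sum of all stored vectors.
end for
```

Algorithm 1 makes at most two moves per round in expectation. Its analysis rests on the next lemma. Together with (6), the lemma shows that a costly move must also perturb the distances from the stored vectors to any subspace of low dimension.

*Lemma 1:* Let $z_1,\dots,z_N$ be linearly independent with Gram matrix $\Gamma$, and let $L$ be a finite-dimensional subspace. For every $J\subseteq[N]$,

$$\sum_{i\in J}\mathrm{dist}(z_i,L)\sqrt{(\Gamma^{-1})_{ii}}\ \ge\ |J|-\dim L.\tag{7}$$

*Proof:* Let $(z_i^*)_{i\in J}$ be the dual basis of $(z_i)_{i\in J}$ in their span $H$. Then $1/\|z_i^*\|$ is the distance from $z_i$ to the span of the other vectors indexed by $J$. This is at least its distance to the span of all the other $N-1$ vectors, which equals $1/\sqrt{(\Gamma^{-1})_{ii}}$. Since $P_H=\sum_{i\in J}z_i(z_i^*)^\top$, the left side of (7) is at least

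$$\sum_{i\in J}\langle(I-P_L)z_i,z_i^*\rangle=\mathrm{Tr}\big((I-P_L)P_H\big)\ge|J|-\dim L.\qquad\blacksquare$$

*Proposition 1:* Let each $g_t$ depend arbitrarily on the past. Suppose that there are a fixed subspace $L$ with $\dim L\le N/4$ and a constant $\Delta$ such that

$$\sum_{t=1}^T\mathrm{dist}(g_t,L)\le\Delta\quad\text{almost surely}.\tag{8}$$

Then each $\theta_t$ is a nonnegative combination of fewer than $3N$ gradients, and

$$\mathbb E\|\theta_T-g_{1:T}\|^2=\mathbb E\sum_{\text{moves}}\|\xi\|^2\le\frac{1024\,\Delta^2}{N}.\tag{9}$$

Appendix A contains the proof. The algorithm uses none of $L$, $\Delta$, and $T$.

*Remark 1:* For $L=\{0\}$, (9) has the order of the variance of importance sampling. For $\Delta=0$, the sum is kept exactly, as in Carathéodory's theorem. In between, both savings are obtained at once. Three bins are used because the argument for a single bin gives only a heavy tail bound. The clocks allow three such bounds to be multiplied.

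### B. Budgeted FTBDL

Algorithm 2 substitutes $\theta_t$ for $g_{1:t}$ and lets the moves contribute to the adaptive regularizer.

**Algorithm 2** Budgeted FTBDL

```
Input: N ≥ 1, η > 0, a regularizer R, and a bound κ > 0 on all ‖g_t‖.
Initialize: θ_0 = 0 and V = κ².
for t = 1, 2, ... do
    Play w_t = argmin over w in F of  √V R(w) + η<θ_{t-1}, w>;
    Pass the subgradient g_t to Algorithm 1 and receive θ_t;
    Add to V the value ‖g_t‖², and ‖ξ‖² for each move of this round.
end for
```

*Remark 2:* In the kernel setting with $R=\frac12\|\cdot\|^2$, the weight $w_t$ is a multiple of $\theta_{t-1}$. The choice $N=\lfloor m/3\rfloor$ therefore gives budget $m$. A round takes $O(m)$ kernel evaluations and $O(m^2)$ expected amortized arithmetic operations.¹

¹ For each bin $Z=[z_i]$, maintain an invertible $W$ such that the columns of $ZW$ are orthonormal or zero. The columns of $W$ supply the $b_l$ or a null vector. An insertion is a Gram–Schmidt step, and a rescaling acts on the rows of $W$. To delete $z_i$, clear row $i$ in all columns but one, and drop that row and column. The clearing uses a null column if one is nonzero in row $i$, and a Householder reflection of the other columns otherwise.

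### C. Theoretical Properties

The following is the main regret bound. It is proved in Appendix B.

*Proposition 2:* Let $\mathcal F$ be bounded, closed, and convex, and let $R\ge0$ be continuous and 1-strongly convex on $\mathcal F$. Assume $\|g_t\|\le\kappa$ and the hypothesis of Proposition 1. For every fixed $\mathring w\in\mathcal F$, Algorithm 2 satisfies

$$\mathbb E\,\mathrm{Regret}_T\le\Big(\frac{R(\mathring w)}\eta+\eta\Big)\Bigg(\mathbb E\sqrt{\kappa^2+\sum_{t=1}^T\|g_t\|^2}+\frac{32\Delta}{\sqrt N}\Bigg).\tag{10}$$

In the kernel setting, let $m\ge3$, $N=\lfloor m/3\rfloor$, $R=\frac12\|\cdot\|^2$, and $\eta=U/\sqrt2$. The algorithm then stores at most $m$ instances at any time, and for every $T$,

$$\mathbb E\,\mathrm{Regret}_T\le\sqrt2\,U\,\mathbb E\sqrt{\kappa^2+\sum_{t=1}^T\|g_t\|^2}+\frac{102\,U\Delta_{\lfloor m/12\rfloor}}{\sqrt m}.\tag{11}$$

The first term of (11) is the bound (1), with the same leading constant. The second term is the price of the budget. It vanishes once $\lfloor m/12\rfloor$ reaches the rank of $K$.

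## IV. Optimality of the Budget

### A. Lower Bound for Every Kernel

The second term of (11) is necessary for each individual kernel. The proof, in Appendix C, combines a maximum-volume choice of instances with a standard count of sign patterns.

*Proposition 3:* Fix any $\mathcal X$, $U$, $T$, and $m\ge1$. For every randomized algorithm with budget $m$, there are a sequence in $\mathcal X$ with absolute losses and a competitor $\mathring w\in\mathcal F$ such that

$$\mathbb E\,\mathrm{Regret}_T\ge\frac{UTd_{100m}}{60\sqrt m}.\tag{12}$$

The algorithm is allowed to play outside $\mathcal F$. The same bound holds for any algorithm that carries at most $m$ bits from one round to the next, even if it sees $x_t$ first and predicts by an arbitrary rule.

### B. Optimal Budget

For a target $\rho>0$, let $m^*(\rho)$ be the least budget $m\ge1$ with which some algorithm guarantees $\mathbb E\,\mathrm{Regret}_T\le\rho$ for all sequences and competitors in the kernel setting. Define

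$$k^*(\rho)=\min\{k\ge1:\ UTd_k\le\rho\sqrt k\}.$$

*Proposition 4:* For every $\mathcal X$, $U$, $T$, and $\rho\ge4U\kappa\sqrt T$,

$$60^{-2}\,k^*(\rho)\le m^*(\rho)\le204^2\,k^*(\rho).\tag{13}$$

*Proof:* Take $m=204^2k^*(\rho)$ in (11). The first term is at most $2U\kappa\sqrt T\le\rho/2$. By (5) and the monotonicity of $d_k$, the second is also at most $\rho/2$. Conversely, suppose that budget $m$ suffices. Then (12) gives $UTd_{3600m}\le UTd_{100m}\le\rho\sqrt{3600m}$, so $k^*(\rho)\le3600m$. ∎

The restriction on $\rho$ costs only a constant factor. Linear losses with random signs on a single instance force regret $\Omega(U\kappa\sqrt T)$ with any amount of storage.

### C. Cases of Interest

*1) Polynomial widths:* Suppose $d_k\asymp k^{(1-p)/2}$ with $p>1$, and treat $U$ and $\kappa$ as constants. This covers Sobolev kernels of smoothness $s>n/2$ on $[0,1]^n$, with $p=2s/n$. Indeed, the $d_k$ are then the approximation numbers of the embedding into the continuous functions [20]. By (11) and (12), the minimax regret with budget $m\ge3$ is

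$$\Theta\big(\sqrt T+Tm^{-p/2}\big).$$

Thus $\Theta(T^{1/p})$ support vectors are necessary and sufficient for regret $O(\sqrt T)$.

*2) The full-matrix bound:* The kernelized full-matrix method of [1] has regret $O(U\,\mathrm{Tr}\,G_T^{1/2})+O(1)$, where $G_T=\sum_tg_tg_t^\top$. Here $\mathrm{Tr}\,G_T^{1/2}\le\mathrm{Tr}\,K^{1/2}$, with equality when $g_tg_t^\top=x_tx_t^\top$ for all $t$. We have

$$\sum_{i>k}\lambda_i\le\sqrt{\lambda_{k+1}}\,\mathrm{Tr}\,K^{1/2}\le\frac{(\mathrm{Tr}\,K^{1/2})^2}{k+1}.$$

By (5), the second term of (11) is therefore $O(U\sqrt T\,\mathrm{Tr}\,K^{1/2}/m)$. Hence $O(\sqrt T)$ support vectors give regret $O(U(\kappa+\mathrm{Tr}\,K^{1/2}))$ for every kernel and every sequence.

No budget of smaller order does so. If $\mathcal X$ consists of $200m$ orthonormal vectors, then $d_{100m}^2\ge1/2$ and $\mathrm{Tr}\,K^{1/2}\le\sqrt{200mT}$. The lower bound (12) exceeds $U\,\mathrm{Tr}\,K^{1/2}$ by a factor $\Omega(\sqrt T/m)$.

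## V. Second-Order Algorithms

A matrix regularizer depends on more than the sum of the gradients. For such regularizers we compress the instances themselves. This section works in the kernel setting.

### A. General Reduction

Let $\mathcal A$ be any algorithm whose weights lie in the span of the instances it has received, such as the kernelized algorithms of [1]. Let $P_t$ be the projection onto the span of $\{x_\tau:\tau\in S_t\}$.

**Algorithm 3** FTBDL on Projected Instances

```
Input: μ > 0 and a base algorithm A.
Initialize: S_0 = ∅.
for t = 1, 2, ... do
    Compute the residual ζ_t = x_t − P_{t-1} x_t;
    With probability ‖ζ_t‖²/(μ + ‖ζ_t‖²), set S_t = S_{t-1} ∪ {t};
    otherwise set S_t = S_{t-1};
    Run one round of A on the instance P_t x_t with the loss φ_t,
    and use its weight as w_t.
end for
```

The base algorithm can be run in an orthonormal basis of dimension $|S_t|$. Sampling by squared residuals, and its comparison with volume sampling, come from low-rank approximation [21]. An online version appears in [22]. What we need here is control of the error in each fixed direction, which is provided by the identity (14).

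*Proposition 5:* Let $\tilde x_t=P_tx_t$, and let $\mathrm{Regret}^{\mathcal A}_T$ be the regret of $\mathcal A$ on the projected instances. Then

$$\mathbb E\sum_{t=1}^T(x_t-\tilde x_t)(x_t-\tilde x_t)^\top=\mu\,\mathbb EP_T,\tag{14}$$

$$\mathbb E\,\mathrm{Regret}_T\le\mathbb E\,\mathrm{Regret}^{\mathcal A}_T+\|\mathring w\|\sqrt{\mu T},\tag{15}$$

$$\mathbb E\,e^{|S_T|}\le\det(I+eK/\mu).\tag{16}$$

Appendix D contains the proof. Write $\gamma(a)=\ln\det(I+K/a)$. The function $a\gamma(a)$ is nondecreasing, so $\gamma(\mu/e)\le e\gamma(\mu)$. By the inequalities of Jensen and Markov, (16) implies

$$\mathbb E|S_T|\le e\gamma(\mu),\qquad\Pr\{|S_T|\ge e\gamma(\mu)+z\}\le e^{-z}.\tag{17}$$

### B. Expconcave Losses

Assume that for some $r>0$ and all $z,z'\in[-U\kappa,U\kappa]$,

$$\varphi_t(z)-\varphi_t(z')\le\varphi_t'(z)(z-z')-\frac1{2r}\varphi_t'(z)^2(z-z')^2,\tag{18}$$

where $\varphi_t'$ denotes a subgradient. Lipschitz expconcave losses have this property [4]. Let $\mathcal A$ be the ONS member of FTBDL, which has $w_1=0$, $v_t=w_t$, $\eta=r$, $Q_1=aI+g_1g_1^\top$, and $Q_t=g_tg_t^\top$ for $t>1$. Without a budget, (4) and (18) bound its regret by $aU^2/(2r)+r\gamma(a)/2$.

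*Proposition 6:* Under (18), and for $0<\mu\le a$, Algorithm 3 with this base algorithm satisfies

$$\mathbb E\,\mathrm{Regret}_T\le\frac{aU^2}{2r}+4r\gamma(a)+U\sqrt{\mu T}.\tag{19}$$

The proof is in Appendix E.

Now suppose $\lambda_i=O(Ti^{-p})$ with $p>1$. By (5), this holds whenever $d_k=O(k^{(1-p)/2})$. Comparison with an integral gives $\gamma(a)=O((T/a)^{1/p})$.

Given $m\ge2\ln T$, take $\mu=CTm^{-p}$ with $C$ large enough that $e\gamma(\mu)\le m/2$, and take $a=\max\{\mu,T^{1/(p+1)}\}$. If the support set is about to exceed $m$, play $0$ from then on. By (17), this has probability at most $1/T$, so it adds at most $U\kappa$ to the expected regret. The resulting algorithm has budget $m$ and

$$\mathbb E\,\mathrm{Regret}_T=O\big(T^{1/(p+1)}+Tm^{-p/2}\big).\tag{20}$$

Appendix C shows that (12), divided by two, also holds for losses that satisfy (18) with $r=4U\kappa$. For this class and $d_k\asymp k^{(1-p)/2}$, a budget of $\Theta(T^{2/(p+1)})$ is therefore necessary and sufficient to retain the rate $T^{1/(p+1)}$.

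This budget is sublinear for every $p>1$. The online budget in [12] is sublinear only for $p>1+\sqrt2$. Table I summarizes the comparison.

**TABLE I.** Price of a budget $m$ when $d_k\asymp k^{(1-p)/2}$. The entries for [12] omit logarithmic factors.

| Method | Losses | Added regret | Budget for the unbudgeted rate |
|---|---|---|---|
| Kernelized FTBDL [1] | Convex or expconcave | No budget | $T$ |
| Subsampling | Convex | $Tm^{-1/2}$ | $T$ |
| Online Nyström [12] | Square | $Tm^{(1-p)/2}$ | $\min\{T,T^{2p/(p^2-1)}\}$ |
| Algorithm 2 | Convex | $Tm^{-p/2}$ (optimal) | $T^{1/p}$ (optimal) |
| Algorithm 3 | Expconcave | $Tm^{-p/2}$ (optimal) | $T^{2/(p+1)}$ (optimal) |

## VI. Conclusion

The regret bounds of FTBDL have been extended to learning under a budget. For Lipschitz convex losses, one algorithm attains the optimal budget for every kernel, up to universal constants, and that budget is given by the Kolmogorov widths. For expconcave losses, the optimal budget has been found under polynomial decay.

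The guarantees hold in expectation, and the constants have not been optimized. Algorithm 3, unlike Algorithm 2, must be tuned to the spectrum. The lower bound uses nonsmooth losses, so it leaves open whether the square loss alone admits a smaller budget.

## Appendix

### A. Proof of Proposition 1

*Proof:* A move multiplies each stored vector by a number in $[0,2]$, and every round ends with a free slot. This gives the stated form of $\theta_t$.

Regard each insertion and each move as one step. The number of steps is almost surely finite. Each clock accumulates the conditional expectations of $\|\xi\|^2$ in its bin, so the final clocks satisfy

$$\mathbb E\sum_{\text{moves}}\|\xi\|^2=\mathbb E(q_1+q_2+q_3).\tag{21}$$

*1) A potential for each bin.* Fix $c>0$ and define

$$\psi(\delta)=\delta-\frac{\delta^2}{4c}\quad(0\le\delta\le2c),\qquad\psi(\delta)=c\quad(\delta>2c).$$

This function is concave and nondecreasing, with $0\le\psi(\delta)\le\delta$ and $\psi(c)=3c/4$. Let $D_j$ be the sum of $\mathrm{dist}(g_t,L)$ over the gradients inserted into bin $j$ so far, and put

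$$Y_j=\sum_{z\text{ in bin }j}\psi(\mathrm{dist}(z,L))+(\Delta-D_j)+\frac{q_j}{32c}.$$

Initially $Y_j=\Delta$, and $Y_j\ge0$ throughout by (8). An insertion cannot increase $Y_j$, because $\psi(\delta)\le\delta$.

*2) One move.* Suppose that bin $j$ is full and $Y_j<3Nc/8$. We claim that a move in this bin does not increase $Y_j$ in conditional expectation, and that

$$q_j+s_j\le16Nc^2.\tag{22}$$

Let $\delta_i=\mathrm{dist}(z_i,L)$ and $J=\{i:\delta_i\le c\}$. The bound on $Y_j$ gives $|J|\ge N/2$ and $q_j\le12Nc^2$.

Since $1+\nu_i\ge0$, the move changes $\delta_i$ to $(1+\nu_i)\delta_i$. By concavity, no term $\psi(\delta_i)$ increases in expectation. If $\Gamma$ is singular, then $s_j=0$ and the claim follows.

Let $\Gamma$ be invertible. For $i\in J$, the new distance lies in $[0,2c]$, so $\psi(\delta_i)$ decreases in expectation by exactly $\delta_i^2\,\mathbb E\nu_i^2/(4c)$. By (6), Lemma 1, the Cauchy–Schwarz inequality, and $\dim L\le|J|/2$,

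$$\sum_{i\in J}\delta_i^2\,\mathbb E\nu_i^2=\frac1\beta\sum_{i\in J}\delta_i^2(\Gamma^{-1})_{ii}\ge\frac{(|J|-\dim L)^2}{\beta|J|}\ge\frac{|J|}{4\beta}.\tag{23}$$

The first sum in $Y_j$ thus decreases in expectation by at least $N/(32c\beta)=s_j/(32c)$. This offsets the increase of the clock term.

The left side of (23) is also at most $|J|c^2$. Hence $1/\beta\le4c^2$ and $s_j\le4Nc^2$, which proves (22).

*3) Combining the bins.* Let $\bar Y_j$ be $Y_j$ frozen at the first time that it is at least $3Nc/8$. At each step at most one $\bar Y_j$ changes, and the bin of a move is selected before $\nu$ is drawn. Therefore $\bar Y_1\bar Y_2\bar Y_3$ is a nonnegative supermartingale with initial value $\Delta^3$. By Fatou's lemma and Markov's inequality, all three processes become frozen with probability at most $(c_0/c)^3$, where $c_0=8\Delta/(3N)$.

Suppose that the process of some bin $j_0$ is never frozen. Whenever a clock is updated, all bins are full. By the selection rule and (22), the new value of that clock is at most $q_{j_0}+s_{j_0}\le16Nc^2$. Consequently,

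$$\Pr\{\max_jq_j>16Nc^2\}\le\min\{1,(c_0/c)^3\}.$$

The algorithm does not depend on $c$, so we may integrate this bound:

$$\mathbb E\max_jq_j\le\int_0^\infty32Nc\,\min\{1,(c_0/c)^3\}\,dc=48Nc_0^2=\frac{1024\,\Delta^2}{3N}.$$

With (21), this gives the inequality in (9). Finally, $\theta_T-g_{1:T}$ is the sum of the martingale differences $\xi$, whose total variance is finite. Their orthogonality gives the equality. ∎

### B. Proof of Proposition 2

*Proof:* We first verify (3). Let $\Phi_i(\theta)=\min_{w\in\mathcal F}\{\sigma_iR(w)/\eta+\langle\theta,w\rangle\}$. Strong convexity at the minimizer $y_i$ gives

$$\Phi_i(h_{1:i})\ge\Phi_i(h_{1:i-1})+\langle h_i,y_i\rangle-\frac{\eta\|h_i\|^2}{2\sigma_i}.$$

Moreover, $\Phi_1(0)\ge0$, $\Phi_{i+1}\ge\Phi_i$, and $\Phi_n(h_{1:n})\le\sigma_nR(\mathring w)/\eta+\langle h_{1:n},\mathring w\rangle$. Summing over $i$ proves (3).

Now list the gradients $g_t$ and the increments $\xi$ in order of occurrence as $h_1,\dots,h_n$. Put $H_i=\sum_{l\le i}\|h_l\|^2$ and

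$$\sigma_i^2=\begin{cases}\kappa^2+H_{i-1}&\text{if }h_i\text{ is a gradient},\\ \kappa^2+H_i&\text{if }h_i\text{ comes from a move}.\end{cases}$$

The second case applies the augmentation idea of [1, Sec. IV-B] to the moves, whose norms are known before their signs.

The sequence $\sigma_i$ is nondecreasing, and $\sigma_i^2\ge H_i$. Hence $\|h_i\|^2/\sigma_i\le2(\sqrt{H_i}-\sqrt{H_{i-1}})$. When $h_i=g_t$, we have $h_{1:i-1}=\theta_{t-1}$ and $y_i=w_t$. By convexity of the losses and (3),

$$\mathrm{Regret}_T+\sum_{\text{moves }i}\langle h_i,y_i-\mathring w\rangle\le\Big(\frac{R(\mathring w)}\eta+\eta\Big)\sqrt{\kappa^2+H_n}.\tag{24}$$

For a move, $y_i$ does not depend on the sign $\varepsilon$. The sum on the left of (24) is therefore a sum of martingale differences. Its total variance is finite, by (9) and the boundedness of $\mathcal F$, so its expectation is zero. Using $\sqrt{A+A'}\le\sqrt A+\sqrt{A'}$, Jensen's inequality, and (9), we obtain (10).

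In the kernel setting, $\mathrm{dist}(g_t,L)\le\mathrm{dist}(x_t,L)$. Thus (8) holds with $\Delta=\sum_t\mathrm{dist}(x_t,L)$ for every $L$ of dimension at most $\lfloor m/12\rfloor\le N/4$. Also $R(\mathring w)/\eta+\eta\le\sqrt2U$, $N\ge m/5$, and $32\sqrt{10}<102$. Taking the infimum over $L$ gives (11). ∎

### C. Proof of Proposition 3

*Proof:* Let $M=100m$ and $d=d_M$. The claim is trivial if $d=0$, so assume $d>0$.

*1) The instances.* The supremum of the volume spanned by $M$ vectors of $\mathcal X$ is positive and finite. Choose $a_1,\dots,a_M\in\mathcal X$ whose volume is at least $0.99$ times this supremum. Let $L_i$ be the span of these vectors other than $a_i$. Replacing $a_i$ by $x$ multiplies the volume by $\mathrm{dist}(x,L_i)/\mathrm{dist}(a_i,L_i)$. Hence

$$\mathrm{dist}(a_i,L_i)\ge0.99\sup_{x\in\mathcal X}\mathrm{dist}(x,L_i)\ge0.99\,d.$$

The dual basis therefore satisfies $\|a_i^*\|\le1/(0.99\,d)$.

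*2) The competitor.* Put $\alpha=0.99\,Ud/\sqrt{2M}$. For $y\in\{\pm1\}^M$, let $u_y=\alpha\sum_iy_ia_i^*$, so that $\langle u_y,a_i\rangle=\alpha y_i$. For uniform $y$,

$$\mathbb E\|u_y\|^2=\alpha^2\sum_i\|a_i^*\|^2\le U^2/2.$$

By Markov's inequality, the set $\mathcal Y=\{y:\|u_y\|\le U\}$ contains at least half of all sign vectors.

*3) Sparse weights.* Associate with $w$ the pattern of signs of $\langle w,a_i\rangle$, $i\in[M]$, counting zero as negative. The sign functions of a linear space of dimension $m$ have VC dimension at most $m$. By Sauer's lemma, they produce at most $(eM/m)^m$ patterns. The combinations of at most $m$ of the $a_i$ thus produce at most $\binom Mm(eM/m)^m\le(100e)^{2m}$ patterns.

By Hoeffding's inequality, a uniform $y$ is within Hamming distance $M/4$ of a given pattern with probability at most $e^{-M/8}$. Since $(100e)^{2m}e^{-12.5m}<1/2$, some $y\in\mathcal Y$ differs from every such pattern in more than $M/4$ positions.

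*4) The sequence.* Fix this $y$. Draw $i_t$ independently and uniformly from $[M]$, and set $x_t=a_{i_t}$ and $\varphi_t(z)=|z-\alpha y_{i_t}|$. The competitor $u_y$ has zero loss.

The weight $w_t$ is independent of $i_t$, and a sign disagreement costs at least $\alpha$. The expected regret is therefore at least

$$\frac{\alpha T}4\ge\frac{UTd}{58\sqrt m}.$$

Some realization of the sequence has at least this expected regret over the algorithm's randomness.

*5) Bounded memory.* Draw $y$ uniformly from $\mathcal Y$ and use the same sequence. Condition on all the randomness of the algorithm. At round $t$, its prediction rule is one of at most $2^m$ functions of $x_t$, and this list does not depend on $y$. The probability that $y$ is within distance $M/4$ of the pattern of any of them is at most $2\cdot2^me^{-12.5m}<0.001$. The pair consisting of $y$ and the memory state is independent of $i_t$. The expected loss in each round is thus at least $0.999\,\alpha/4$, which again gives (12).

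*6) Expconcave losses.* Use instead

$$\varphi_t(z)=\frac12|z-\alpha y_{i_t}|+\frac{(z-\alpha y_{i_t})^2}{8U\kappa}.$$

Since $\alpha\le U\kappa$, its subgradients on $[-U\kappa,U\kappa]$ lie in $[-1,1]$. It is strongly convex with modulus $1/(4U\kappa)$, so it is expconcave on this interval and satisfies (18) with $r=4U\kappa$. The competitor still has zero loss, and a sign disagreement costs at least $\alpha/2$. ∎

### D. Proof of Proposition 5

*Proof:* Condition on $S_{t-1}$ and suppose $\zeta_t\ne0$. If $t$ is selected, then $\tilde x_t=x_t$ and $P_t-P_{t-1}=\zeta_t\zeta_t^\top/\|\zeta_t\|^2$. Otherwise, $x_t-\tilde x_t=\zeta_t$ and $P_t=P_{t-1}$. Hence $(x_t-\tilde x_t)(x_t-\tilde x_t)^\top$ and $\mu(P_t-P_{t-1})$ both have conditional expectation

$$\frac{\mu\,\zeta_t\zeta_t^\top}{\mu+\|\zeta_t\|^2}.$$

Both vanish when $\zeta_t=0$. Summing over $t$ proves (14).

The weight $w_t$ lies in the range of $P_t$, so $\langle w_t,\tilde x_t\rangle=\langle w_t,x_t\rangle$. The learner's loss is thus unaffected by the projection. The competitor's loss changes by at most $|\langle\mathring w,x_t-\tilde x_t\rangle|$ in round $t$. By (14),

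$$\mathbb E\sum_{t=1}^T|\langle\mathring w,x_t-\tilde x_t\rangle|\le\big(T\mu\,\mathbb E\|P_T\mathring w\|^2\big)^{1/2}\le\|\mathring w\|\sqrt{\mu T}.$$

This proves (15).

Fix $S\subseteq[T]$, and let $K_S$ be the corresponding principal submatrix of $K$. On the event $S_T=S$, the vectors $\zeta_t$ with $t\in S$ are the Gram–Schmidt residuals of $(x_t)_{t\in S}$. Therefore

$$\Pr\{S_T=S\}\le\prod_{t\in S}\frac{\|\zeta_t\|^2}\mu=\det(K_S/\mu).$$

Multiply by $e^{|S|}$ and sum over $S$. The expansion $\det(I+A)=\sum_S\det A_S$ gives (16). ∎

### E. Proof of Proposition 6

*Proof:* Let $\tilde g_t=\dot g_t\tilde x_t$ be the gradients seen by $\mathcal A$. Projecting a point of $\mathcal F$ onto their span keeps it in $\mathcal F$ and does not increase the objective in (2). The unique minimizer thus lies in that span, so Proposition 5 applies.

By (18), the terms $\langle\tilde g_t,\mathring w-w_t\rangle^2/(2r)$ in (4) are cancelled. Let $A_t=aI+\sum_{\tau\le t}\tilde g_\tau\tilde g_\tau^\top$, viewed as an operator on the span of $x_1,\dots,x_T$. Then

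$$\|\tilde g_t\|_{A_t^{-1}}^2=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}},$$

and hence

$$\mathrm{Regret}_T^{\mathcal A}\le\frac{aU^2}{2r}+\frac r2\ln\det(A_T/a).\tag{25}$$

We have $\tilde g_t\tilde g_t^\top\preceq2x_tx_t^\top+2(x_t-\tilde x_t)(x_t-\tilde x_t)^\top$. Concavity gives $\ln\det(A+E)\le\ln\det A+\mathrm{Tr}\,E$ for $A\succeq I$ and $E\succeq0$. Using the trace of (14), and then (17),

$$\mathbb E\ln\det(A_T/a)\le\gamma(a/2)+\frac{2\mu}a\,\mathbb E|S_T|\le2\gamma(a)+\frac{2e\mu\gamma(\mu)}a\le8\gamma(a).$$

The last step uses $\mu\gamma(\mu)\le a\gamma(a)$. Combining this with (25) and (15) proves (19). ∎
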